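\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\id}{\operatorname{id}}

\title{Optimal Transport Maps between Equilibrium Measures\\ of Linear Systems: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Monge problem for a controllable linear time-invariant system with a convex running cost, when both measures are carried by the equilibria of the system. Elamvazhuthi and Jacobs proved that this problem has a unique solution, using an existence theorem for optimal controls and the Gangbo--McCann theorem on strictly convex costs. We give a short proof that needs neither. The cost between equilibria is strongly convex because the endpoint depends boundedly and linearly on the control. The points at which an optimal plan splits mass are then counted along lines, like the jumps of a monotone function, and Fubini's theorem shows that they are negligible. The proof uses no duality, no differentiability of the cost or of a potential, and no density points.
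\end{abstract}

\noindent\textit{Key words:} Monge problem; linear control systems; equilibrium measures.

\section{Introduction}

Optimal transport asks for the cheapest way to rearrange one distribution of mass into another. When the mass is a population of controlled agents, the price of moving an agent between two states is the value of an optimal control problem. Optimal maps for such costs were constructed in \cite{AL} for nonholonomic systems and in \cite{HPR,CGP} for linear quadratic problems; see \cite{RS} for a recent extension. The source measures in these results give no mass to hyperplanes of the state space. This excludes a population that starts at rest.

Elamvazhuthi and Jacobs \cite[Theorem 3.5]{EJ} treated populations that start and end at equilibria of a linear time-invariant (LTI) system. They obtain optimal controls from an existence theorem in \cite{FR}, and compare these controls to show that the cost between equilibria is a strictly convex function of the displacement. The map then comes from the theorem of Gangbo and McCann \cite{GM}, in the form of \cite[Theorem 1.17]{San}. The proof of that theorem constructs a Kantorovich potential and differentiates it by means of Rademacher's theorem.

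This paper proves the result of \cite{EJ} without either of these two theorems. On the control side, we keep the quadratic gap in the convexity inequality and express it through the endpoints. The gap then survives passage to the infimum, so there is no need to know that the infimum is attained. On the transport side, we recall why a monotone function has only countably many jumps: each jump passes over a rational number, and no rational number is passed twice. Applied to finite differences of the cost, this reasoning takes the place of both the potential and Rademacher's theorem.

Several ingredients are borrowed. Convexity of an infimum under a linear constraint is classical \cite[Theorem 5.7]{Roc}, and Lemma~\ref{lem:cost} is a quantitative form of it. The relaxation to plans, the exchange argument of Lemma~\ref{lem:swap}, and uniqueness by averaging are standard \cite{GM,San}. The closest work in strategy is that of Champion and De Pascale \cite{CDP}, who obtain maps directly from the exchange inequality under a nonsmooth twist condition. For the quadratic cost, the use of monotonicity along lines goes back at least to Cuesta and Matr\'an \cite{CM}. See also Guti\'errez and Montanari \cite{GuM}, who use density points for a class of homogeneous $C^2$ costs, and Cavalletti and Huesmann \cite{CH}, who use potentials and volume estimates for convex functions of a distance. Our contribution is the proof, and in particular the test \eqref{eq:jump}, which makes the count along lines work for every strictly convex cost.

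Section~\ref{sec:bkg} sets up the problem and the hypotheses. Section~\ref{sec:analysis} contains the entire proof and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} illustrates the argument with a quadratic cost and a nondifferentiable one.

\section{Background and Motivation}
\label{sec:bkg}

We begin with the setting of \cite{EJ}. Fix $A\in\R^{d\times d}$, $B\in\R^{d\times m}$ and a running cost $L:\R^d\times\R^m\to\R$. Controls belong to $\U=L^2(0,1;\R^m)$, whose norm is written $\|\cdot\|$. The cost of moving from $x$ to $y$ is
\begin{equation}
\label{eq:cost}
c(x,y)=\inf\Big\{\int_0^1 L(\gamma(t),u(t))\,dt \;:\; \dot\gamma=A\gamma+Bu,\ \gamma(0)=x,\ \gamma(1)=y\Big\},
\end{equation}
where $u\in\U$ and $\gamma$ is absolutely continuous. As in \cite{EJ}, the pair $(A,B)$ is controllable throughout. Equivalently, the Gramian
\[
W=\int_0^1 e^{A(1-t)}BB^{\top}e^{A^{\top}(1-t)}\,dt
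\]
is invertible.

For Borel probability measures $\mu,\nu$ on $\R^d$, the Monge problem is
\begin{equation}
\label{eq:monge}
\inf\Big\{\int c(x,T(x))\,d\mu(x)\;:\; T \text{ Borel},\ T_\#\mu=\nu\Big\},
\end{equation}
where $T_\#\mu=\mu\circ T^{-1}$. Maps that agree $\mu$-almost everywhere are identified. A \emph{plan} is a probability measure $\pi$ on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. It is \emph{optimal} if it minimizes $\int c\,d\pi$ among plans. Each map $T$ admissible in \eqref{eq:monge} gives a plan $(\id,T)_\#\mu$ of the same cost.

The equilibria form the subspace $E=\ker A$, whose dimension we denote by $p$. An \textbf{equilibrium measure} is a probability measure of finite second moment supported in $E$. For the double integrator, it describes agents that all have zero velocity. Such a measure is singular in $\R^d$ unless $A=0$, so the relevant reference measure is the $p$-dimensional Lebesgue measure on $E$. Let $P_E^\perp$ be the orthogonal projection onto $E^\perp$.

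\begin{assumption}
\label{asmp}
The running cost has the following two properties.
\begin{enumerate}
\item There is $\lambda>0$ such that, for all $\gamma,\gamma'\in\R^d$, $u,u'\in\R^m$ and $\alpha\in(0,1)$,
\[
L\big(\alpha(\gamma,u)+(1-\alpha)(\gamma',u')\big)\le \alpha L(\gamma,u)+(1-\alpha)L(\gamma',u')-\tfrac{\lambda}{2}\alpha(1-\alpha)|u-u'|^2 .
\]
Equivalently, $L(\gamma,u)-\frac\lambda2|u|^2$ is convex.
\item $L(\gamma,u)=L(P_E^\perp\gamma,u)$ for all $\gamma\in\R^d$ and $u\in\R^m$.
\end{enumerate}
\end{assumption}

These are the second and third items of \cite[Assumption 2.1]{EJ}. The first item there, a bound $L(\gamma,u)\ge\theta|u|^2$, will not be needed.

\section{Analysis}
\label{sec:analysis}

Besides Fubini's theorem, we use two textbook facts. A real-valued convex function on a finite-dimensional space is continuous and lies above some affine function \cite[Corollaries 10.1.1 and 12.1.2]{Roc}. Every sequence of Borel probability measures on a compact metric space has a weakly convergent subsequence \cite[Theorem 5.1]{Bil}.

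The first lemma is the only place where the dynamics appear.

\begin{lemma}
\label{lem:cost}
Under Assumption~\ref{asmp}, there is a strictly convex function $h:E\to\R$ such that $c(x,y)=h(y-x)$ for all $x,y\in E$.
\end{lemma}

\begin{proof}
The trajectory from the origin, $\gamma_u(t)=\int_0^t e^{A(t-\tau)}Bu(\tau)\,d\tau$, is linear in $u$ and satisfies $\sup_t|\gamma_u(t)|\le M\|u\|$ for some $M>0$. The trajectory from $x\in E$ is $x+\gamma_u$, and it has the same running cost by item 2 of the assumption. Hence $c(x,y)=h(y-x)$, where
\[
h(z)=\inf\{J(u):\gamma_u(1)=z\},\qquad J(u)=\int_0^1L(\gamma_u,u)\,dt .
\]
The continuous control $u(t)=B^\top e^{A^\top(1-t)}W^{-1}z$ reaches $z$, so $h<\infty$. An affine minorant of $L-\frac\lambda2|u|^2$ gives $J(u)\ge\frac\lambda2\|u\|^2-C(1+\|u\|)$ for a constant $C$, so $h>-\infty$.

If $u,u'$ are any controls reaching $z,z'$, then $\alpha u+(1-\alpha)u'$ reaches $\alpha z+(1-\alpha)z'$, and $|z-z'|\le M\|u-u'\|$. Integrating item 1 therefore gives
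\[
h(\alpha z+(1-\alpha)z')\le\alpha J(u)+(1-\alpha)J(u')-\frac{\lambda\,\alpha(1-\alpha)}{2M^2}\,|z-z'|^2 .
\]
The last term does not depend on $u$ or $u'$. Taking the infimum over both proves strict convexity.
\end{proof}

Next comes the classical observation that no two agents in an optimal plan can gain by exchanging their targets.

\begin{lemma}
\label{lem:swap}
Let $\mu,\nu$ have compact supports in $E$, and let $c$ be continuous on $E\times E$. Then an optimal plan exists, and the support $S$ of every optimal plan satisfies
\begin{equation}
\label{eq:swap}
c(x,y)+c(x',y')\le c(x,y')+c(x',y)\qquad\text{for all }(x,y),(x',y')\in S .
\end{equation}
\end{lemma}

\begin{proof}
All plans are carried by the compact set $\supp\mu\times\supp\nu$, and weak convergence preserves the marginals and passes to the limit in the cost. So any limit point of a minimizing sequence is an optimal plan.

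Suppose that \eqref{eq:swap} fails for two points in the support of an optimal plan $\pi$. By continuity it fails throughout $V\times V'$, for some open neighborhoods $V,V'$ of these points. Let $\sigma,\sigma'$ be the normalized restrictions of $\pi$ to $V,V'$, with marginals $\sigma_1,\sigma_2$ and $\sigma_1',\sigma_2'$. For $\varepsilon=\frac12\min\{\pi(V),\pi(V')\}>0$, the measure
\[
\pi+\varepsilon\,(\sigma_1\otimes\sigma_2'+\sigma_1'\otimes\sigma_2-\sigma-\sigma')
\]
is nonnegative and has the same marginals as $\pi$. Its cost minus that of $\pi$ is
\[
\varepsilon\iint\big[c(x,y')+c(x',y)-c(x,y)-c(x',y')\big]\,d\sigma(x,y)\,d\sigma'(x',y')<0,
\]
which contradicts optimality.
\end{proof}

The central step shows that \eqref{eq:swap} leaves almost every point with at most one target.

\begin{proposition}
\label{prop:jump}
Let $c(x,y)=h(y-x)$ with $h:E\to\R$ strictly convex, and let $S\subset E\times E$ be a compact set satisfying \eqref{eq:swap}. Then there is a Borel set $N$ of Lebesgue measure zero in $E$ such that $Z(x)=\{y-x:(x,y)\in S\}$ has at most one element for each $x\in E\setminus N$.
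\end{proposition}

\begin{proof}
For $v\in E\setminus\{0\}$ and $r\in\R$, let $N_{v,r}$ be the set of $x$ for which some $z,z'\in Z(x)$ satisfy
\begin{equation}
\label{eq:jump}
h(z'+v)-h(z')\;<\;r\;<\;h(z)-h(z-v).
\end{equation}
This set is the projection of a relatively open subset of the compact set $\{(x,z,z'):z,z'\in Z(x)\}$. It is therefore $\sigma$-compact, and hence Borel. Let $N$ be the union of the sets $N_{v,r}$ over rational $r$ and over $v$ in a countable dense subset of $E\setminus\{0\}$.

Suppose that $Z(x)$ contains two points $z\ne z'$. For $v=(z-z')/2$, both $z'+v$ and $z-v$ equal their midpoint. By strict convexity, the left side of \eqref{eq:jump} is then smaller than the right side. By continuity this remains true for a nearby $v$ in the dense set, and a rational $r$ fits in between. Thus $x\in N$.

It remains to show that each $N_{v,r}$ is null. Suppose that it contains both $x$ and $x'=x+sv$, where $0<s\le1$. Choose $z\in Z(x)$ satisfying the right inequality in \eqref{eq:jump}, and $z'\in Z(x')$ satisfying the left one. Convexity gives
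\begin{align*}
h(z'+sv)-h(z')&\le s\,[h(z'+v)-h(z')]<sr,\\
h(z-sv)-h(z)&\le s\,[h(z-v)-h(z)]<-sr .
\end{align*}
Add these inequalities and put $y=x+z$, $y'=x'+z'$. Since $y'-x=z'+sv$ and $y-x'=z-sv$, the result is $c(x,y')+c(x',y)<c(x,y)+c(x',y')$, contrary to \eqref{eq:swap}. So on any line parallel to $v$, the points of $N_{v,r}$ are more than $|v|$ apart. By Fubini's theorem, $N_{v,r}$ is null.
\end{proof}

We can now prove the main result. It contains \cite[Theorem 3.5]{EJ}, where $R_\#\nu$ is also required to be absolutely continuous.

\begin{theorem}
\label{thm:main}
Let $(A,B)$ be controllable and let Assumption~\ref{asmp} hold. Let $\mu,\nu$ be compactly supported equilibrium measures, and suppose that $R_\#\mu$ is absolutely continuous on $\R^p$ for some linear isomorphism $R:E\to\R^p$. Then the Monge problem \eqref{eq:monge} with cost \eqref{eq:cost} has a unique solution.
\end{theorem}

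\begin{proof}
By Lemma~\ref{lem:cost}, $c(x,y)=h(y-x)$ on $E\times E$ with $h$ strictly convex, and so $c$ is continuous there. By Lemma~\ref{lem:swap}, optimal plans exist. Let $\pi$ be any one of them, let $S$ be its support, and take $N$ from Proposition~\ref{prop:jump}. A linear isomorphism preserves null sets, so $\mu(N)=0$.

Write $\pr(x,y)=x$. The Borel set $D=\pr(S)\setminus N$ has full $\mu$-measure. For $x\in D$, let $T(x)$ be the unique $y$ with $(x,y)\in S$, and put $T=0$ elsewhere. This map is Borel, because for closed $F\subset E$ the set $D\cap T^{-1}(F)$ is the intersection of $D$ with the compact set $\pr(S\cap(E\times F))$. Since $y=T(x)$ for $\pi$-almost every $(x,y)$, we have $\pi=(\id,T)_\#\mu$, and in particular $T_\#\mu=\nu$. Every admissible map gives a plan of the same cost, so $T$ solves \eqref{eq:monge}.

If $T'$ is another solution, then $\frac12(\id,T)_\#\mu+\frac12(\id,T')_\#\mu$ is an optimal plan. We have just shown that every optimal plan is carried by the graph of a single map. Both $T$ and $T'$ must agree with that map $\mu$-almost everywhere.
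\end{proof}

\section{Examples}
\label{sec:examples}

The two examples below are not used in the proof. The first explains the test \eqref{eq:jump}, and the second shows why it is written with finite differences.

\medskip
\noindent\textbf{Minimum Energy Costs.} For $L=|u|^2$ one has $h(z)=\langle z,W^{-1}z\rangle$, and \eqref{eq:swap} becomes
\[
\langle y'-y,\,W^{-1}(x'-x)\rangle\ge0 .
\]
As $x$ moves along a line in the direction $v$, the possibly multivalued quantity $\langle y,W^{-1}v\rangle$, with $(x,y)\in S$, is therefore nondecreasing. The test \eqref{eq:jump} reads
\[
2\langle z',W^{-1}v\rangle+h(v)<r<2\langle z,W^{-1}v\rangle-h(v).
\]
So at each point of $N_{v,r}$ this monotone quantity jumps by more than $h(v)$.

\medskip
\noindent\textbf{Nonsmooth Costs.} Consider the double integrator $\dot q=w$, $\dot w=u$ with $q,w,u\in\R^n$, and let $L=|u|^2+|w|_1$, where $|\cdot|_1$ is the $\ell^1$ norm. Here $E=\{w=0\}$ and Assumption~\ref{asmp} holds. A rest-to-rest motion with displacement $z$ satisfies
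\[
z=\int_0^1w(t)\,dt=\int_0^1\big(\tfrac12-t\big)u(t)\,dt .
\]
Hence $\int_0^1|w|_1\,dt\ge|z|_1$, and $\|u\|^2\ge12|z|^2$ by the Cauchy--Schwarz inequality. The control $u(t)=(6-12t)z$, for which $w(t)=6t(1-t)z$, attains both bounds. Thus
\[
h(z)=12|z|^2+|z|_1 .
\]
This function fails to be differentiable on the coordinate hyperplanes. Results that require a smooth cost, such as \cite[Theorem 1]{GuM}, therefore do not cover all of Assumption~\ref{asmp}, whereas Proposition~\ref{prop:jump} applies as it stands.

\section{Conclusion}

Existence and uniqueness of optimal maps between equilibrium measures follow from a convexity estimate on arbitrary controls, the exchange of two targets, and a count of jumps along lines. Linearity of the system enters only through Lemma~\ref{lem:cost}. The same proof therefore applies to any control system whose cost on a subspace of equilibria is a finite, strictly convex function of the displacement. It would be interesting to know which nonlinear systems have this property.

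\end{document}
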